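# The spectral simplex method: an oracle lower bound for all deterministic pivoting rules

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral simplex method optimizes the spectral radius over a product family of nonnegative matrices by optimizing rows against the current leading eigenvector. We prove that no deterministic pivoting rule makes the method polynomial if this row optimization is its only access to the uncertainty sets. The rule may use its whole history and unlimited computation. It may change several rows at once and reuse old rows, provided that no row gets worse against the current eigenvector. For every such rule and all large $d$, there are a family of positive $d\times d$ matrices with $d$-bit entries and a starting matrix for which accuracy $2^{-d}$ requires $d^{\Omega(\log d/\log\log d)}$ oracle calls. The uncertainty sets are finite but may have superpolynomial size. In contrast, the maximum can be approximated with polynomially many calls if the oracle may be called at arbitrary vectors. The lower bound carries over to column generation and to deterministic policy iteration with oracle access to the actions.

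**Keywords** Nonnegative matrix · Spectral radius · Product family · Pivoting rule · Oracle complexity · Policy iteration

**Mathematics Subject Classification** 15B48 · 90C26 · 90C60 · 90C40

## 1 Introduction

We study the complexity of maximizing and minimizing the spectral radius $\rho(A)$ over sets of nonnegative matrices whose rows vary independently.

**Definition 1** Given compact sets $\mathcal F_1,\dots,\mathcal F_d\subset\mathbb R^d_+$, the *uncertainty sets*, the *product family* $\mathcal A=\mathcal F_1\times\dots\times\mathcal F_d$ consists of the matrices whose $i$th row lies in $\mathcal F_i$ for each $i$.

The spectral simplex method was proposed by Nesterov and Protasov [13] and developed by Protasov [14]. It computes the leading eigenvector $v$ of the current matrix and replaces a row by an element $b\in\mathcal F_i$ with the best scalar product $(b,v)$. Nothing else needs to be known about $\mathcal F_i$, so the same procedure serves finite sets, polyhedra and general compact sets. The method is very fast in experiments. In [14, Remark 3] it was suspected to be exponential in the worst case, and its complexity was left open.

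The method depends on a *pivoting rule*, which decides what rows to replace. The rule of [14] takes the smallest index. Other rules take the largest relative gain or replace all rows at once [1, 4]. Cvetković and Protasov [4] proved linear convergence for positive families, with a ratio depending on the family. Does some rule converge in a number of steps polynomial in the dimension and in the number of digits?

The closest negative results concern policy iteration for Markov decision processes. Exponential examples are known for the smallest index rule [10], for simultaneous replacement of all rows [8, 17], and for the rules of Cunningham and Zadeh [2, 5]. There are also lower bounds for combinations of classical rules [7] and for classes of rules that see only rankings of the improving steps [6]. These results leave room for a rule that exploits the numerical data collected during the run. For general convex functions, Kelley's cutting plane method can be exponentially slow [12, Sect. 3.3.2], but this again concerns a single method. For abstract orientations of the cube, Schurr and Szabó [16] obtained an almost quadratic bound against all deterministic algorithms.

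We give a superpolynomial lower bound for all deterministic rules at once, assuming that they learn the uncertainty sets only through the row optimization at the current eigenvector. To our knowledge, it is the first bound of this generality for the spectral simplex method or for policy iteration. It does not cover randomized rules or rules that read an explicit description of the sets. In particular, it is not a statement about the two-element sets of [14, Question 2].

Section 2 states the result. Section 3 describes the rows from which the hard family is assembled. In Sect. 4 we construct a resisting oracle, and in Sect. 5 we count its calls. Section 6 contains applications and open questions.

Inequalities between vectors are entrywise, $\mathbf e_i$ are the basis vectors, $\mathbf 1$ is the vector of ones, and $\log=\log_2$. An *$L$-bit number* is a positive rational whose numerator and denominator are at most $2^L$.

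## 2 Statement of the problem and the main result

### 2.1 Definitions

All our families are strictly positive, so leading eigenvectors are positive and unique up to scaling. For the maximization problem, a *call of the oracle at $v$* returns, for every $i$, a row of $\mathcal F_i$ maximizing $(b,v)$. A row is *known* if it belongs to the starting matrix $A_1$ or has been returned by the oracle.

**Definition 2** A *deterministic method of simplex type* receives a matrix $A_1\in\mathcal A$. At the $k$th iteration it may call the oracle at the leading eigenvector $v_k$ of $A_k$. It then composes $A_{k+1}\in\mathcal A$ of known rows so that

$$A_{k+1}v_k\ge A_kv_k. \tag{1}$$

Its decisions are arbitrary functions of the information received so far.

For minimization, the oracle returns minimizers and (1) is reversed. We count only the calls, so all other iterations and computations are free. The versions of the method in [1, 4, 14] mentioned above satisfy Definition 2.

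### 2.2 Fundamental theorem

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $D,q\ge1$ be integers, let $h=Dq$, and let*

$$d\ge(17h)^{4D},\qquad L=\lceil C\,2^q h^{13}\log d\rceil .$$

*For every deterministic method of simplex type, there are a product family of $d\times d$ matrices with $L$-bit entries, an oracle for it, and a starting matrix such that every matrix $A$ obtained with fewer than $2^{h}$ calls satisfies*

$$|\rho(A)-\rho_{\rm opt}|>2^{-L}.$$

*Each uncertainty set has at most $2^h+1$ rows. This holds both for maximization and for minimization.*

The number of digits is roughly $2^q$, while the number of calls is $(2^q)^D$. The theorem also holds for polytopes given by an oracle, since the same answers are valid for the convex hulls of the sets.

**Corollary 1** *Fix a deterministic method of simplex type, and let $d$ be large enough.*

*(a) For some family with $d$-bit entries and some starting matrix, accuracy $2^{-d}$ requires at least $d^{\,\log d/(20\log\log d)}$ calls.*

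*(b) Fix an integer $k\ge1$. If, for every $L$, the method reaches accuracy $2^{-L}$ on all inputs with $L$-bit entries within $F(d)L^k$ calls, then $F(d)\ge\exp\bigl(c_kd^{1/(4k+4)}\bigr)$, where $c_k>0$.*

*Proof* For (a), take $q=\lfloor\frac12\log d\rfloor$ and $D=\lfloor\log d/(9\log\log d)\rfloor$. Then $(17h)^{4D}\le(\log d)^{8D}\le d$ and $L\le d$. For (b), take $D=k+1$ and $q=\lfloor d^{1/(4D)}/(17D)\rfloor$. Then $F(d)\ge2^{q(k+1)}L^{-k}=2^{q(1-o(1))}$. ∎

The oracle itself is powerful enough, as the following consequence of the convex reformulation in [3, 13] shows.

**Proposition 1** *If calls at arbitrary positive vectors are allowed, the maximization problem with $L$-bit entries can be solved to accuracy $2^{-L}$ with $O(d^2(L+\log d))$ calls.*

*Proof* The function $f(u)=\max_i\bigl[\ln\max_{b\in\mathcal F_i}(b,e^u)-u_i\bigr]$ is convex and 2-Lipschitz in the maximum norm. Its minimum is $\ln\rho_{\rm opt}$. It is attained at the logarithm of an optimal eigenvector, hence in the cube $\|u\|_\infty\le2L$.

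A call at $e^u$ gives the value and a subgradient of $f$. The ellipsoid method [12] therefore finds $u$ with $f(u)\le\ln\rho_{\rm opt}+\varepsilon$ in $O(d^2\log(dL/\varepsilon))$ calls. The same run is valid for the subfamily formed by the returned rows. Hence that subfamily contains a matrix with $\ln\rho\ge f(u)-\varepsilon\ge\ln\rho_{\rm opt}-\varepsilon$. Take $\varepsilon=2^{-2L}/d$. ∎

### 2.3 The idea of the proof

The uncertain rows are indexed by the nodes of a tree. Each node has a value, which must climb a geometric scale of levels. To pass a level, the node needs a set of children, called a *route*, that have finished their own climb. When its value jumps, the rows in the subtree of one child expire. If that child is outside the route, its work is lost and must be repeated. Thus the cost is multiplied at each generation, while the number of digits barely grows.

A method can try to save an expiring child by forcing it into the route. This stops the jump midway and leaves time to renew the rows. A counting argument shows that, for a suitable order of expiry, this cannot be done for all children.

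We use a resisting oracle in the sense of Nemirovsky and Yudin [11]. The geometric scale is the familiar slow behaviour of Newton's method in fractional programming [15]. Destroying unfinished work by a jump of the values goes back to Friedmann [9] and Fearnley [8].

## 3 The rows of the family

### 3.1 Parameters and affine forms

Put

$$Q=2^q,\quad T=Q^D=2^h,\quad M=(16h)^4,\quad K=M(QM+1)+1,\quad Z=100MKT,$$

$$\eta=Z^{-D-2},\qquad R=2/\eta,\qquad \delta_\ell=Z^{\ell+1}\eta,\qquad e_\ell=8T\delta_\ell\quad(0\le\ell\le D),$$

and $e_{-1}=0$. Then

$$Me_{\ell-1}+(D+1)\eta<\delta_\ell,\qquad e_D<1/100,\qquad R>4K. \tag{2}$$

Let $G_j=R^{2(j-K)}$ and $E_j=G_j/R$. Thus

$$E_0<G_0<E_1<G_1<\dots<G_K=1<E_{K+1}=R$$

is a geometric progression with ratio $R$. Set $Y=E_0^{-(D+1)(D+3)}$. For $1\le j\le K$, define

$$a_j=\frac12-\frac{j}{4K},\qquad g_j(z)=a_j\Bigl(1-\frac z{G_j}\Bigr),$$

$$I_j=[\,G_{j-1}/2,\ 2G_{j-1}],\qquad I_j'=(2G_{j-1},\ E_j).$$

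We have

$$g_j(z)>g_i(z)\qquad\text{for } z\in I_j\cup I_j',\quad j<K,\quad i\ne j. \tag{3}$$

Indeed, $g_j(z)\ge a_j-1/R>a_{j+1}\ge1/4$. On the other hand, $g_i(z)\le a_{j+1}$ for $i>j$, and $g_i(z)\le1/4$ for $i<j$.

Consider the complete $M$-ary tree of height $D$, whose leaves have height zero. We write $p\prec s$ if $p$ is a proper ancestor of $s$. Each node $s$ has a real variable $y_s$. An *ordinary form* at a node $s$ of height $\ell$ is

$$\varphi(y)=g_j(y_s)-\sum_{c\in V}(1-y_c)-\sum_{p\prec s}\frac{y_p}{E_{t_p}}-n\delta_\ell. \tag{4}$$

It is specified by:

- a *level* $j\in\{1,\dots,K\}$;
- a *route* $V$, which is any set of children of $s$;
- a *date* $t_p\in\{0,\dots,K+1\}$ at each ancestor $p$;
- a *number* $n\in\{1,\dots,T\}$.

We call $y_p/E_{t_p}$ the *penalty from $p$*. It lies in $[0,\eta]$ if $0\le y_p\le2G_{t_p-1}$, and it is at least one if $y_p\ge E_{t_p}$. Each node also has a *base form*

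$$\varphi(y)=Y^2(G_0-y_s)-\sum_{p\prec s}y_p/R .$$

A *configuration* is a choice of one form $\varphi_s$ at each node. We associate with it the equations

$$\varphi_s(y)=\xi_s,\qquad\text{where }|\xi_s|\le\eta. \tag{5}$$

**Lemma 1** *Fix a configuration and the numbers $\xi_s$. For any prescribed values $y_p$, $p\prec s$, the equations in the subtree of $s$ have a unique solution, and*

$$y_s=\alpha_s-\sum_{p\prec s}\beta_{sp}y_p,\qquad\beta_{sp}\ge0 .$$

*The solution of the whole system satisfies $\|y\|_\infty\le Y$.*

*Proof* We eliminate variables from the leaves upward. After the expressions for the children are substituted into the equation at $s$, the coefficient of $y_s$ is at most $-1/4$, and the coefficients of the ancestors are nonpositive. This gives the formula.

Let $S=1/E_0$. If $B$ bounds the numbers $|\alpha|$ and $\beta$ for the children, then $4(MB+M+3+S)$ bounds them for $s$. Hence they are at most $S^{\ell+2}$ at height $\ell$. Substitution from the root downward gives $\|y\|_\infty\le((D+1)S^{D+2})^{D+1}\le Y$. ∎

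Keep the values of the ancestors of $s$, assign a trial value $z$ to $y_s$, and solve the equations at the proper descendants of $s$. Denote the resulting value of $\varphi_s-\xi_s$ by $F_s(z)$. The proof shows that $F_s$ is strictly decreasing and that its zero is the actual value of $y_s$.

### 3.2 From forms to matrices

**Lemma 2** *For either optimization problem, the nodes can be identified with some of the $d$ row indices, and their forms with rows having $L$-bit entries, so that the following holds. The remaining rows are fixed. The leading eigenvector $v$ of the matrix of any configuration determines a vector $y$ such that:*

*(a) $y$ satisfies (5) for some numbers $\xi_s$;*

*(b) of two rows at the same node, the first has the better scalar product with $v$ if and only if its form has the larger value at $y$;*

*(c) a configuration with $y_{\rm root}\ge0.9$ has a spectral radius better by more than $2^{-L}$ than a configuration with $y_{\rm root}\le0.1$.*

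The proof is given in the Appendix. From now on we work with forms. By (1) and (5), *both the current form and the next form at every node have value at least $-\eta$ at the current vector $y$.*

### 3.3 Auxiliary estimates

The *support* of a node $u$ is the smallest set of nodes that contains $u$ and contains the route of the current form of each of its elements. We call $u$ *saturated* if all current forms on its support are ordinary, have level $K$, and have date $K+1$ at every ancestor lying in the support.

The next lemma applies to the solution in the subtree of a node $s$ of height $\ell$, for any prescribed values of its ancestors.

**Lemma 3**

*(a) If $y_p\ge0$ for all $p\prec s$, then $y_s\le1$.*

*(b) Let $\varphi_s$ be ordinary of level $j$, with all penalties in $[0,\eta]$. If, for a trial value $z$, the children in its route have values in $[1-e_{\ell-1},1]$, then*

$$g_j(z)-e_\ell/4<F_s(z)<g_j(z).$$

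*If this assumption holds for all $z\in[0,G_j]$, then $(1-e_\ell)G_j<y_s<G_j$.*

*(c) Let $s$ be saturated. If, in the forms on its support, all penalties from the nodes $p\prec s$ lie in $[0,\eta]$, then $1-e_\ell<y_s<1$.*

*Proof* (a) Suppose $y_s>1$. By induction on the height, the children have values at most one. Then every form at $s$ has value below $-\eta$, contrary to (5).

(b) The difference $g_j(z)-F_s(z)$ is at least $\delta_\ell-\eta>0$. By (2), it is less than $(T+1)\delta_\ell\le e_\ell/4$. Since $a_j\ge1/4$, we obtain $F_s((1-e_\ell)G_j)>0>F_s(G_j)$ under the last assumption.

(c) For every trial value $z\in[0,1]$, the children in the route satisfy the assumptions of (c). Apply induction and then (b) with $j=K$. ∎

We call a node $c$ *high* if $y_c\ge2/5$. Lemma 3(a) gives the following.

**Observation 1** *Suppose that $s$ and its ancestors have nonnegative values. An ordinary form at $s$ has value below $-\eta$ if one of its penalties is at least one, or if its route contains a child that is not high.*

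## 4 The resisting oracle

For each node $s$, the oracle keeps a list of *admitted* forms and a collection $\mathcal L_s$ of *live* routes. Initially only the base form is admitted and all routes are live. The starting matrix consists of the base forms. In the end, the admitted forms will constitute the uncertainty sets.

### 4.1 Periods, turns and dates

At each iteration a node is either *active* or *passive*. Leaves are always passive. Activity comes in *periods*, and the statuses are updated from the root downward as soon as $y$ is known.

During a period, a node $s$ goes through *turns* $j=1,\dots,K-1$. It is in turn $j$ when $y_s\in I_j\cup I_j'$. Before the first turn it may have $y_s\le0$. When $y_s$ enters $I_K$, the period is *completed* and $s$ becomes passive. Proposition 2 will show that no other values occur.

The turns are grouped into $QM+1$ *rounds* of $M$ turns. Turn $j$ has an *owner* $c_j$, which is a child of $s$. In each round the owners form a permutation of the children. The first permutation is arbitrary. The permutation for round $r+1$ is fixed at the first iteration of round $r$, as described in Sect. 5.1.

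In turn $j$ the oracle chooses a route $V_j$. We say that the turn *discards* $c_j$ if $c_j\notin V_j$.

The root has a single period, which starts at the first iteration. A period of a non-leaf child $c$ of an active node $s$ starts:

- when $y_s$ enters $I_1$;
- whenever $y_s$ enters $I_{j+1}$, $j+1<K$, after a turn $j$ that discards $c$.

Let $i$ be the next turn owned by $c$. Unless completed earlier, the period of $c$ is *interrupted* when $y_s$ moves beyond $I_i$ or when the period of $s$ ends.

New forms at a node $s$ receive the following *current dates*. Let $p\prec s$, and let $c$ be the child of $p$ on the path to $s$.

- If $y_p\le0$, then $t_p=0$.
- If $y_p>0$ and $p$ is active, then $t_p$ is the first turn $i$ owned by $c$ for which $y_p\le2G_{i-1}$, if there is one. This turn lies in the current round or in the next.
- In all other cases $t_p=K+1$.

In every case, the current date is almost the best possible one:

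$$y_p/E_{t_p}\le y_p/E_t+\eta\qquad\text{for all }t. \tag{6}$$

### 4.2 The algorithm

*The $n$th call, $n<T$.* Each node $s$ is treated as follows.

1. Let $s$ be passive, or active with $y_s$ in one of the intervals $I_j'$. Choose a level $i$ and a live route $V$ maximizing $g_i(y_s)-\sum_{c\in V}(1-y_c)$. Admit the corresponding form with number $n$ and the current dates.

2. Let $s$ be active with $y_s\in I_j$, and suppose $V_j$ has not yet been chosen. Consider the live routes that consist of high children.
   - If there are at most $2^{M-h}$ of them, delete them all from $\mathcal L_s$.
   - Otherwise choose $V_j$ among them, avoiding $c_j$ if possible. Admit the form with level $j$, route $V_j$, number $n$ and the current dates.

3. In the remaining cases, admit nothing.

Then return the admitted form with the largest value at $y$. In case of a tie, return the one admitted first.

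*End.* After $T-1$ calls, or if the method makes no further calls, admit at each node a *final form*. It has level $K$, a live route, number $T$, and all dates equal to $K+1$.

At most $(T-1)2^{M-h}<2^M$ routes are ever deleted at an internal node, so live routes always exist.

### 4.3 The motion of an active node

**Proposition 2** *The following hold throughout a period of a node $s$ of height $\ell$, as long as it is not interrupted.*

*(a) All ancestors of $s$ have positive values. Consider an ordinary form admitted in the subtree of $s$. If it was admitted during this period, its penalties from the nodes $p\prec s$ lie in $[0,\eta]$. If it was admitted earlier, one of these penalties is at least one.*

*(b) The value $y_s$ passes through the sets $(-\infty,0],\,I_1,\,I_1',\,I_2,\dots,I_K$ in this order, without returning. It may skip only $(-\infty,0]$ and sets $I_j'$. It leaves $I_j$ only after $V_j$ has been chosen, and it skips $I_j'$ if $c_j\notin V_j$.*

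*(c) If $y_s\in I_j$, then every high child has value at least $1-e_{\ell-1}$. In turn $j$, a high child remains high at the next iteration, except possibly for $c_j$ when the next value of $y_s$ is outside $I_j$.*

*Proof* Assertion (a) is trivial for the root. We show that (a) implies (b) and (c), and that (a) and (b) imply (a) for the children.

*Step 1: high children.* Call a child *$j$-supported* if it is saturated and all current forms on its support were admitted during this period with dates at least $j$ at $s$. By (a) and Lemma 3(c),

$$c\text{ is $j$-supported}\ \Longrightarrow\ 1-e_{\ell-1}<y_c<1\ \text{ for every trial value } z\in[0,2G_{j-1}]. \tag{7}$$

We claim that

$$y_s\ge E_{j-1},\ c\text{ is high}\ \Longrightarrow\ c\text{ is $j$-supported now and at the next iteration.} \tag{8}$$

Let $U$ consist of the nodes $u$ in the subtree of $c$ for which the whole path from $c$ to $u$ is high. Take an admitted form at $u\in U$ with value at least $-\eta$. Its penalties are nonnegative, and the children of $u$ have values at most one. Since $y_u\ge2/5$, the form is ordinary of level $K$, and $g_K(y_u)\le3/20$. Consequently, its route consists of high children, which lie in $U$, and each of its penalties is less than one.

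By (a), this form was admitted during the present period. Its date at $s$ is at least $j$, because $y_s\ge E_{j-1}$. Its dates at ancestors in $U$ equal $K+1$, because $2/5>E_K$. This applies to both the current and the next forms on $U$, which proves (8).

During the period, date $j$ at $s$ is issued only in the subtree of $c_j$. Therefore

$$c\ne c_j\text{ is $j$-supported}\ \Longrightarrow\ c\text{ is $(j+1)$-supported.} \tag{9}$$

*Step 2: the start of the period.* If the form at $s$ is ordinary and was admitted before the period, then $y_s\le0$ by (a) and Observation 1. No form is admitted at $s$ while $y_s\le0$. If the form at $s$ is the base one, then $|y_s-G_0|\le Y^{-2}$, so $y_s\in I_1$.

*Step 3: one iteration in turn $j$.* By (3), the forms admitted at $s$ during this period have levels at most $j$. Level $j$ first appears when $V_j$ is chosen. While $y_s\in I_j$, there is at most one form of that level.

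The next form at $s$ has value at least $-\eta$. It can be the base form only if $y_s\in I_1$, and then $y_s$ stays in $I_1$. Otherwise, by Observation 1, it was admitted during this period and its route consists of high children. By (8), these children are $j$-supported at the next iteration. The level of the form is $j-1$ or $j$, since smaller levels give values below $-\eta$. If $y_s\in I_j'$, the level is $j$ for the same reason.

If the level is $j-1$, then (7) and Lemma 3(b) put the next value of $y_s$ in $I_j$.

If the level is $j$, they give $F_s(2G_{j-1})>0$, so the next value exceeds $2G_{j-1}$. There are three cases.

- The route avoids $c_j$. By (9), its children are $(j+1)$-supported. Then (7) and Lemma 3(b) put the next value in $I_{j+1}$.
- The next value is at least $E_j$. By Observation 1, the children in the route are high at the next iteration. By (8), they are $(j+1)$-supported, and the value again lies in $I_{j+1}$.
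- Otherwise the next value lies in $I_j'$.

This proves (b). Assertion (c) follows from (7)–(9), since the next value of $y_s$ is at most $2G_j$.

*Step 4: assertion (a) for a child $c$.* During a period of $c$, all new forms in its subtree receive the same date $i$ at $s$, and $0<y_s\le2G_{i-1}$. Their penalties from $s$ thus lie in $[0,\eta]$.

Suppose the period of $c$ started when $y_s$ entered $I_{j+1}$, where $j\ge0$. Forms admitted in the subtree of $c$ earlier in the period of $s$ have dates at most $j$ at $s$. For $j=0$ this holds because $y_s$ was nonpositive, and for $j\ge1$ because $I_j'$ was skipped. Their penalties from $s$ are at least one, since $y_s\ge G_j/2>E_j$. The remaining assertions are inherited from (a) for $s$. ∎

### 4.4 Consistency of the answers

**Proposition 3** *The answer to each call is a correct answer for the family of all forms that are ever admitted.*

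*Proof* Fix the $n$th call and a node $s$ of height $\ell$. Let $\psi$ be a form admitted at $s$ later. Its number is at least $n+1$, and its route is still live after the $n$th call. We find a form that is admitted by the end of this call and has a larger value at $y$.

If rule 1 applies, the newly admitted form exceeds $\psi$ by at least $\delta_\ell-D\eta>0$, in view of (6).

In the other cases $s$ is active, so its ancestors have values in $(0,1]$.

- If $y_s\le0$, the base form has value at least $Y^2G_0-1$. This exceeds $1+Y/G_1+MY\ge\psi(y)$.
- If $y_s\in I_j$ and $V_j$ is still not chosen after the call, then all routes consisting of high children have just been deleted. Observation 1 gives $\psi(y)<-\eta$, so the current form is better.
- If $y_s\in I_j$ and $V_j$ has been chosen, then the children in $V_j$ have values at least $1-e_{\ell-1}$ by Proposition 2(c). By (2) and (3), the form with this route has value at least

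$$g_j(y_s)-Me_{\ell-1}-D\eta-n\delta_\ell>g_j(y_s)-(n+1)\delta_\ell\ge\psi(y).\qquad∎$$

## 5 The number of calls

### 5.1 The order of expiry

Call turn $j$ *costly* if it discards $c_j$ and $c_j$ is high when $V_j$ is chosen.

**Lemma 4** *At the beginning of round $r$, the permutation for round $r+1$ can be chosen so that round $r+1$ contains a costly turn whenever that round is finished.*

*Proof* Renumber the turns of these two rounds by $1,\dots,2M$. The initial live routes and the owners $c_1,\dots,c_M$ are given.

Let $H_j$ be the set of children that are not high when $V_j$ is chosen. If deletions occur in turn $j$, let $H_j'$ be the corresponding set at the last deletion. By Proposition 2(c),

$$H_{j+1}\subset H_{j+1}'\subset H_j\cup\{c_j\}, \tag{10}$$

where the middle term is omitted if it is undefined. Before $V_j$ is chosen, the set of high children only grows within the turn. Hence the deletions in turn $j$ remove precisely the live routes disjoint from $H_j'$. The sets $H_i'$, $i\le j$, therefore determine the live routes at the moment when $V_j$ is chosen.

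Let $N_j$ consist of $H_j$ and of the children that belong to every live route disjoint from $H_j$. There are more than $2^{M-h}$ such routes, and at most $2^{M-|N_j|}$. Hence

$$|H_j|\le|N_j|<h. \tag{11}$$

By rule 2, turn $j$ is costly unless $c_j\in N_j$.

We count the records $(H_j,H_j',c_j)_{j\le2M}$ that satisfy (10) and (11) and have $c_j\in N_j$ for all $j>M$. Put $m_j=|(H_j\cup\{c_j\})\setminus H_{j+1}|$. Then $\sum_jm_j\le|H_1|+2M\le3M$. A record is determined by the following choices.

- The turns in which deletions occur: at most $4^M$ ways.
- The sets $H_1$ and $H_1'$: at most $4^M$ ways.
- The numbers $m_j$: at most $\binom{5M}{2M}\le32^M$ ways.
- The elements of each difference $(H_j\cup\{c_j\})\setminus H_{j+1}$, marked according to whether they lie in $H_{j+1}'$: at most $(2h)^{3M}$ ways in all.
- The owners $c_j\in N_j$ for $j>M$: at most $h^M$ ways in all.

The last two kinds of choices are made in order of increasing $j$. The number of records is at most

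$$(2^{12}h^4)^M=(M/16)^M<M!\,.$$

Thus some permutation $(c_{M+1},\dots,c_{2M})$ occurs in none of them, and we choose it. ∎

**Proposition 4** *A completed period of a node of height $\ell\ge1$ contains at least $Q^\ell$ calls.*

*Proof* Each turn contains a call, namely the one at which $V_j$ is chosen. Since $K-1\ge Q$, this settles the case $\ell=1$.

Let $\ell>1$. By Lemma 4, the period contains at least $QM$ costly turns. Some child $c$ owns at least $Q$ of them.

Split the sequence of turns owned by $c$ into groups, ending a group at each turn that discards $c$. At least $Q$ groups end with a costly turn. Consider such a group, and let $j$ be its first turn. The child $c$ is high when $V_j$ is chosen: either turn $j$ is itself costly, or $c\in V_j$.

A period of $c$ started after the preceding group, or at the first turn if there is no preceding group. This period cannot have been interrupted before $V_j$ is chosen. By Proposition 2(b), an active node is never high, so the period has been completed.

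We have found $Q$ disjoint completed periods of $c$. By induction, each contains at least $Q^{\ell-1}$ calls. ∎

### 5.2 Proof of Theorem 1

Run the method against the resisting oracle. Take as uncertainty sets the rows of all admitted forms, including the final ones. Each set has at most $T+1$ rows. By Lemma 2(b) and Proposition 3, all answers are correct for this family. The method is deterministic, so its run on the family coincides with the constructed run until the $T$th call.

By Proposition 4, the period of the root is not completed with fewer than $T=Q^D$ calls. Hence $y_{\rm root}<E_{K-1}<0.1$ for all matrices obtained up to that time.

In the configuration of the final forms, the root is saturated, and Lemma 3(c) gives $y_{\rm root}>0.9$. The theorem now follows from Lemma 2(c). ∎

## 6 Applications

### 6.1 Column generation

A natural way to save calls is to store all returned rows. After each call, one solves the problem exactly for the subfamily of known rows, and makes the next call at the eigenvector of the solution. This is the analogue of column generation, or of Kelley's method.

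For positive matrices, the restricted problem can be solved by simplex iterations among the known rows [14, Proposition 2]. These iterations are free in Definition 2. Thus Theorem 1 and Corollary 1 bound the number of rounds of this procedure from below.

### 6.2 Markov decision processes

Suppose the actions of a discounted Markov decision process are accessible through an oracle. At the value vector of the current policy, it returns an action of largest advantage in each state, together with its reward and transition probabilities.

**Corollary 2** *Consider a deterministic version of policy iteration that uses only this oracle and switches only to known actions of nonnegative advantage. For all large $d$, there are a process with at most $d$ states and a starting policy for which it needs $d^{\Omega(\log d/\log\log d)}$ calls to reach a policy with all values within $2^{-d}$ of the optimum. The probabilities, the rewards and the discount factor have $O(d)$ bits each.*

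The proof is given at the end of the Appendix.

*Remark 1* The proof uses each restriction in Definition 2. The family is adapted to one deterministic method. Condition (1) keeps high children high. Convex combinations of known rows are not allowed, since they would let the method stop a jump at any point. Finally, the family is given by a long list of rows, and we do not claim that it has a short description. This leaves two questions.

**Question 1.** *Is there a randomized method of simplex type whose expected number of calls is polynomial in $d$ and $L$?*

**Question 2.** *For an explicitly given positive polyhedral family, is there always a choice of pivots under which the spectral simplex method stops after a number of iterations polynomial in the size of the input?*

## Appendix

*Proof of Lemma 2* Put $\sigma=1$ for maximization and $\sigma=-1$ for minimization. Let

$$\kappa=(10d^2Y^3)^{-1},\qquad\theta=\kappa^{D+2},\qquad\varepsilon=\eta\theta/(9d^2).$$

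The tree has fewer than $(17h)^{4D}\le d$ nodes. We use one coordinate for each node, one coordinate with index $0$, and dummy coordinates to reach dimension $d$.

Let $s^-$ be the parent of $s$, with ${\rm root}^-=0$, and let $k(s)$ be the depth of $s$ plus one. For a vector $x$ with $x_0=1$, define

$$y_s=\sigma\kappa^{-k(s)}(x_s-x_{s^-}). \tag{12}$$

Substitute (12) into a form $\varphi$ and multiply the constant term by $x_0$. We obtain a linear form $\hat\varphi$ in $x$, which we regard as a row. To a form $\varphi$ at $s$ we assign the row

$$\mathbf e_s+\sigma\theta\hat\varphi+\varepsilon\mathbf 1 .$$

Row $0$ and the dummy rows are $\mathbf e_0+\varepsilon\mathbf 1$. Assertion (b) is immediate.

*Positivity.* Every form can be written as

$$\varphi=\varphi(0)+\sum_{c\in V}y_c-\sum_{p\preceq s}\gamma_py_p,$$

where $|\varphi(0)|\le Y^2$, $1/4\le\gamma_s\le Y^2$, and $1/R\le\gamma_p\le1/E_0$ for $p\prec s$. Apart from the coefficient of $x_s$, the possibly nonzero coefficients of $\sigma\hat\varphi$ are:

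- $\kappa^{-k(c)}$ at $x_c$, for $c\in V$;
- $\kappa^{-k(p)}(\gamma_c/\kappa-\gamma_p)$ at $x_p$, for $p\prec s$, where $c$ is the child of $p$ on the path to $s$;
- $\gamma_{\rm root}/\kappa+\sigma\varphi(0)$ at $x_0$.

They are nonnegative, since $1/(R\kappa)\ge Y^2$. All coefficients have modulus at most $1/\theta$. Hence the rows are strictly positive.

*Assertion (a).* Write the matrix of a configuration as $A=A^0+\varepsilon\mathbf 1\mathbf 1^T$. Solve (5) with $\xi=0$, and let $x^0$ be the corresponding vector, with dummy coordinates equal to one. Then $A^0x^0=x^0$. By Lemma 1, the entries of $x^0$ lie in $[1/2,3/2]$. Hence $Ax^0\le(1+3\varepsilon d)x^0$, and so $\rho(A)\le1+3\varepsilon d$.

Let $x$ be the leading eigenvector of $A$ with $x_0=1$, and define $y$ by (12). Row $0$ gives $\rho(A)=1+\varepsilon\sum_ix_i$, whence $\sum_ix_i\le3d$. Row $s$ gives

$$\sigma\theta\varphi_s(y)=(\rho(A)-1)(x_s-1).$$

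Therefore $|\varphi_s(y)|\le9\varepsilon d^2/\theta=\eta$.

*Assertion (c).* The dummy coordinates of $x$ equal one. If $n_s$ is the number of nodes in the subtree of $s$, then

$$\rho(A)=1+\varepsilon d+\sigma\varepsilon\sum_sn_s\kappa^{k(s)}y_s .$$

The nodes other than the root contribute at most $d^2\kappa^2Y\le\kappa/10$ in modulus to the sum. The two spectral radii in (c) thus differ by at least $\varepsilon\kappa/2$ in the required direction.

*Size of the entries.* We have $K=O(Qh^8)$ and $\log R=O(h^2)$, so $\log Y=O(Qh^{12})$. The entries and the number $\varepsilon\kappa/2$ have $O(D\log(dY))=O(2^qh^{13}\log d)$ bits. It remains to take $C$ large enough. ∎

*Proof of Corollary 2* Take $\sigma=1$ and the parameters of Corollary 1(a). The states are the nodes and an absorbing state $0$ with zero reward. A form $\varphi$ at $s$ becomes an action with reward $\theta\varphi(0)$ and transition vector

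$$\mathbf e_s+\theta\bigl(\hat\varphi-\varphi(0)\mathbf e_0\bigr).$$

This vector is nonnegative by the computation above. Its entries sum to one by (12), and its entry at $0$ is at least $\theta$. Subtracting $\theta\mathbf e_0$ and dividing by $1-\theta$ gives an equivalent process with discount factor $1-\theta$.

The value of a policy at $s$ is $x_s^0-1$, and the advantage of an action is $\theta\varphi(y)$. Hence Sects. 4 and 5 apply with $\xi=0$. The value of the root is $\kappa y_{\rm root}$, so it remains at least $0.8\kappa>2^{-d}$ below the optimum until the $T$th call. ∎
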